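\documentclass{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\let\eps=\varepsilon
\let\wto=\rightharpoonup
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\res}{\,\llcorner\,}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\title[Corners in the accelerated Allen-Cahn equation]{Corners and point masses in the singular limit of the accelerated Allen-Cahn equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The accelerated Allen-Cahn equation is the damped wave equation which results from applying a momentum method to the Ginzburg-Landau functional. We determine its sharp interface limit for polygons, assuming only that the initial phases and energies converge. Every corner splits into two corners which travel at the speed of light, emit no radiation, and flatten at an explicit rate set by the friction. With friction, we follow the limit until two corners meet. Without friction, we follow it through collisions of corners and past singularities at which the interface ceases to be immersed. For a centrally symmetric convex set, polygonal or smooth, we identify the limit up to extinction. Each straight side produces a point mass of energy which moves at the speed of light during an entire interval of time. The proofs combine relative energy estimates with causality and use no information on the phase field near a corner.
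\end{abstract}

\maketitle

\section{Introduction}

Surface tension does not tolerate corners: curve shortening flow turns a polygon into a smooth curve at once. Matters are different if the interface has inertia. Akande, Dondl, Gupta, Onwunta and Wojtowytsch \cite{ADG} minimize the Ginzburg-Landau functional by a momentum method and arrive at the `accelerated Allen-Cahn equation'
\begin{equation}\label{eq pde}
\partial_{tt}u+\alpha\,\partial_tu=\Delta u-\frac{W'(u)}{\eps^2}.
\end{equation}
They show by formal expansions that as $\eps\to0$, the normal velocity $v$ and the curvature $h$ of an interface should satisfy
\begin{equation}\label{eq law}
\partial_tv=(1-v^2)(h-\alpha v).
\end{equation}
One of their simulations starts from a set with straight edges and right angles. Each corner breaks into two corners of forty-five degrees, which run along the edges and remain sharp.

This experiment lies outside the range of the expansion, which needs radii of curvature much larger than $\eps$. At a corner, \eqref{eq pde} is a two-dimensional nonlinear wave equation without a small parameter, and regions of high curvature are exactly where interfaces are seen to radiate \cite{BJQU}. A corner holds an energy of order $\eps$ and evolves on the time scale $\eps$. It could therefore lose energy at a rate of order one, depending on $W$ and on its microscopic shape. We ask: {\em Does the singular limit obey \eqref{eq law} in the presence of corners, and where does the energy go when corners collide?}

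For $\alpha=0$, the law \eqref{eq law} describes timelike minimal surfaces in Minkowski space. It was derived formally by Neu \cite{Neu} and rigorously by Jerrard \cite{Jer}, with refinements in \cite{GJ,EJ,dPJM}. These theorems require a smooth surface and end before its first singularity. The regime in which friction dominates inertia is studied in \cite{FLM}. Bellettini, Novaga and Orlandi \cite{BNO10} obtain a weak form of the minimal surface equation past singularities, but they make assumptions on the limit and do not identify it. Polygonal solutions of the {\em limiting} equation are familiar in the theory of cosmic strings \cite{GV}. The square and centrally symmetric convex curves are studied in \cite{BHNO}, and weak solutions with mass moving at the speed of light in \cite{BNO12}. We know of no theorem which says that \eqref{eq pde} selects these singular solutions.

We work in the plane and prove the following.

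\begin{enumerate}
\item {\em Corners split and do not radiate} (Theorem \ref{theorem friction}). For any friction $\alpha=\alpha(t)\ge0$, a vertex at which a polygon turns by the angle $2\theta$ emits two corners of speed $1$. Their turning angle satisfies
\[
\tan\vartheta(t)=\exp\Big(-\frac12\int_0^t\alpha\Big)\tan\theta .
\]
Between them, \eqref{eq law} holds. This is valid until the disturbance from one vertex can meet another one or a different edge.

\item {\em Corners pass through each other} (Theorem \ref{theorem polygons}). For $\alpha=0$, the limit is given by d'Alembert's formula at least as long as the resulting curve is embedded. For piecewise affine graphs, this holds for all times.

\item {\em Energy concentrates in points} (Theorem \ref{theorem atoms}). For $\alpha=0$ and a centrally symmetric convex set with polygonal or smooth boundary, we identify the limit up to extinction. A straight side of length $l$ creates a point mass of energy which moves at speed $1$ during the final $l/2$ units of time and grows to the size $l$.
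\end{enumerate}

The limits do not depend on $W$ or on how the corners of the initial data are rounded. The third result shows that the Ginzburg-Landau energy need not approach the `velocity-adjusted perimeter' of \cite{ADG}, and that the first assumption of \cite{BNO10} can fail for well-prepared smooth initial data.

Put briefly, a corner which moves along a straight line at the speed of light cannot be overtaken. The solution ahead of it can thus be found first. Once it is known, the energy and momentum which enter the light cone of the corner are just sufficient to build the expected interface, and nothing is left for radiation. We express this by a relative energy in the spirit of \cite{JS,FLS} and of the weighted energies in \cite{Jer}. The new step is to use a relative energy which is adapted to the solution only {\em inside} a light cone, and to subtract its non-zero value outside.

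Section \ref{section background} fixes assumptions and notation. Section \ref{section uniqueness} contains a uniqueness principle for singular limits, which is applied in Section \ref{section corners}. Section \ref{section conclusion} describes what remains open. Two technical proofs are given in the appendices.

\section{Background Material}\label{section background}

\subsection{The accelerated Allen-Cahn equation}

Let $W\in C^2(\R)$ be non-negative and vanish exactly at $0$ and $1$. We assume that $W''$ grows at most polynomially and that $\liminf_{|u|\to\infty}W(u)/u^2>0$. Replacing $(W,\eps)$ by $(c^2W,c\eps)$ does not change \eqref{eq pde}, so we normalize $\int_0^1\sqrt{2W}=1$. The friction $\alpha\in C^\infty(\R)$ is a non-negative function of time with $\alpha$ and $\alpha'$ bounded.

In the plane, \eqref{eq pde} is energy subcritical. By the standard theory \cite{SS}, it has a unique global solution $u_\eps$ for data in $H^1_{loc}\times L^2_{loc}$, and this solution obeys the local balance laws for energy and momentum. In particular, the energy density
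\[
e_\eps=\frac\eps2\,|\partial_tu_\eps|^2+\frac\eps2\,|\nabla u_\eps|^2+\frac{W(u_\eps)}\eps
\qquad\text{satisfies}\qquad
\int_{B_R}e_\eps(t)\le\int_{B_{R+t}}e_\eps(0).
\]
Let $E\subset\R^2$ have a piecewise smooth boundary. A family of solutions is {\em well-prepared} if
\[
\partial_tu_\eps(0)=0,\qquad u_\eps(0)\to1_E\ \text{ in }L^1_{loc},\qquad e_\eps(0)\d x\wto\H^1\res\partial E
\]
as $\eps\to0$, where $\wto$ denotes local weak-$*$ convergence of measures. No rate is required. We say that {\em the singular limit at time $t$ is $(E(t),\mu(t))$} if every well-prepared family satisfies
\[
u_\eps(t)\to1_{E(t)}\ \text{ in }L^1_{loc},\qquad e_\eps(t)\d x\wto\mu(t).
\]

\subsection{The law of motion in Minkowski space}

On space-time $\R^{1+2}$ we use the product $\eta(X,Y)=\langle X,Y\rangle=-X^0Y^0+X^1Y^1+X^2Y^2$ and write $e_0=(1,0,0)$. A vector is {\em future causal} if $X^0\ge|(X^1,X^2)|$. The gradient $Df$ is defined by $\langle Df,Y\rangle=\partial_Yf$, and $\Div X=\sum_{k=0}^2\partial_kX^k$. For a symmetric bilinear form $S$, the vector $SY$ is defined by $\langle SY,\cdot\rangle=S(Y,\cdot)$, and $\tr S=-S_{00}+S_{11}+S_{22}$. The symbol $X\otimes Y$ denotes the form $\langle X,\cdot\rangle\langle Y,\cdot\rangle$, and $|\cdot|$ is always a Euclidean norm.

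Consider a moving curve with inner normal $n$, inward velocity $v\in(-1,1)$ and curvature $h$. It sweeps out a timelike surface $\Sigma$ with unit normal and area measure
\[
\nu=\Lambda\,(v,n),\qquad A=\Lambda^{-1}\d\H^1\d t,\qquad\text{where }\Lambda=(1-v^2)^{-1/2}.
\]
Using the orthonormal frame which consists of $\Lambda(1,vn)$ and the unit tangent of the curve, we find $\Div_\Sigma\nu=\Lambda^3\partial_tv-\Lambda h$, with $\partial_t$ taken along normal trajectories. Hence \eqref{eq law} is equivalent to
\begin{equation}\label{eq covariant}
\Div_\Sigma\nu=\alpha\,\langle\nu,e_0\rangle .
\end{equation}
A {\em sheet} is a smooth embedded timelike surface which solves \eqref{eq covariant}. If $X(\sigma,\tau)$ parametrizes a timelike surface and $X_\sigma,X_\tau$ are future null vectors, then
\begin{equation}\label{eq null coordinates}
\begin{gathered}
A=X_\#\big[\,|\langle X_\sigma,X_\tau\rangle|\d\sigma\d\tau\big],\qquad
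2X_{\sigma\tau}=|\langle X_\sigma,X_\tau\rangle|\,(\Div_\Sigma\nu)\,\nu,\\
(\nu\otimes\nu-\eta)A=X_\#\big[(X_\sigma\otimes X_\tau+X_\tau\otimes X_\sigma)\d\sigma\d\tau\big].
\end{gathered}
\end{equation}

\subsection{The stress-energy tensor}\label{section stress}

To a positive semi-definite form $M$ and a number $w\ge0$ we associate
\begin{equation}\label{eq stress}
S=M-\Big(\frac12\tr M+w\Big)\eta,\qquad\text{so that}\qquad S_{00}=\frac12(M_{00}+M_{11}+M_{22})+w .
\end{equation}
For $M_\eps=\eps\,Du_\eps\otimes Du_\eps$ and $w_\eps=W(u_\eps)/\eps$, this is the stress-energy tensor $S_\eps$ of \eqref{eq pde}. We have $-S_\eps e_0=(e_\eps,-\eps\,\partial_tu_\eps\nabla u_\eps)$, and the balance of energy and momentum reads
\begin{equation}\label{eq balance}
\Div(S_\eps Y)=\alpha\,M_\eps(e_0,Y)\qquad\text{for all constant vectors }Y.
\end{equation}

A symmetric form $R$ satisfies the {\em dominant energy condition} if $-RY$ is future causal whenever $Y$ is. It is classical that $M-\frac12(\tr M)\eta$ and $-\eta$ do, and hence so does $S$. We need two consequences of the condition.
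\begin{enumerate}
\item $|R|\le CR_{00}\le C_Z\,R(Z,e_0)$ for future timelike $Z$. The second bound holds since a large multiple of $Z$ exceeds $e_0$ by a future causal vector.
\item If $\ell\neq0$ is null and $R\ell=0$, then $R$ is a multiple of $\ell\otimes\ell$. Indeed, for future causal $Y$, the vector $RY$ is causal and orthogonal to $\ell$, hence parallel to $\ell$.
\end{enumerate}
We apply these notions to measures through their densities.

\section{Singular Limits and Their Uniqueness}\label{section uniqueness}

\subsection{Basic properties}

We first record what survives the limit $\eps\to0$.

\begin{definition}
A {\em generalized solution} on $[0,T)$ consists of a function $\chi\in C([0,T);L^1_{loc}(\R^2))$ with values in $\{0,1\}$ and Radon measures $M$, $w$ on $(0,T)\times\R^2$, where $M$ is positive semi-definite and $w\ge0$. With $S$ as in \eqref{eq stress}, we require for all constant vectors $Y$ that
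\begin{enumerate}
\item[(G1)] $|\partial_Y\chi|\le\frac12M(Y,Y)+w$,
\item[(G2)] $\Div(SY)=\alpha\,M(e_0,Y)$,
\item[(G3)] $-Se_0=\mathrm dt\otimes P(t)$ for a weak-$*$ continuous family $P(t)$, $t\in[0,T)$, of vector-valued Radon measures on $\R^2$.
\end{enumerate}
The {\em state} at time $t$ is $(\chi(t),P(t))$. Two generalized solutions {\em agree} on a set if they have the same $\chi$ and $S$ there.
\end{definition}

By (G3) and \eqref{eq stress}, none of these measures charges a time slice.

\begin{lemma}[Compactness]\label{lemma compactness}
Let $u_\eps$ be well-prepared. Every sequence $\eps\to0$ has a subsequence along which $M_\eps\wto M$, $w_\eps\wto w$ and, for every $t\ge0$,
\[
u_\eps(t)\to\chi(t)\ \text{ in }L^1_{loc},\qquad e_\eps(t)\d x\wto P^0(t).
\]
The limit is a generalized solution on $[0,\infty)$ with initial state $(1_E,\,e_0\,\H^1\res\partial E)$.
\end{lemma}

\begin{proof}
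The densities $e_\eps(t)$ are bounded in $L^1_{loc}$, locally uniformly in $t$, and they dominate $M_\eps$, $w_\eps$ and $S_\eps$. Hence $M_\eps$ and $w_\eps$ converge along a subsequence, and (G2) follows from \eqref{eq balance}. Again by \eqref{eq balance}, the integral of $S_\eps(t)e_0$ against a fixed function in $C^1_c(\R^2)$ is locally Lipschitz in $t$, uniformly in $\eps$. The Arzel\`a-Ascoli theorem yields convergence for every $t$, as well as (G3).

Let $\Psi(u)=\int_0^u\sqrt{2W}\,1_{[0,1]}$. By Young's inequality,
\[
|\partial_Y\Psi(u_\eps)|\le\tfrac12M_\eps(Y,Y)+w_\eps .
\]
Thus, on bounded time intervals, $\Psi(u_\eps(t))$ is bounded in $BV_{loc}$ and uniformly Lipschitz in $t$ with values in $L^1_{loc}$. A subsequence converges in $C([0,\infty);L^1_{loc})$, and the limit $\chi$ satisfies (G1). For every $\delta>0$ we have $|u-\Psi(u)|+\Psi(u)(1-\Psi(u))\le\delta+C_\delta W(u)$. Therefore $u_\eps(t)\to\chi(t)$ and $\chi\in\{0,1\}$.
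\end{proof}

The next lemma splits $S$ into the stress-energy of the visible interface and a remainder, which accounts for radiation and any other hidden energy.

\begin{lemma}[Interface and remainder]\label{lemma structure}
For every generalized solution, $D\chi=\nu A$ with a Radon measure $A\ge0$ and $\langle\nu,\nu\rangle=1$. The remainder
\[
R=S-(\nu\otimes\nu-\eta)A
\]
satisfies the dominant energy condition, and $|M-\nu\otimes\nu\,A|\le CR_{00}$.
\end{lemma}

The proof is postponed to Appendix \ref{appendix structure}.

\subsection{Calibrations}

A {\em calibration} on an open set $U\subset\R^{1+2}$ is a pair of vector fields $(Z,\xi)$ of one of three types.
\begin{enumerate}
\item {\em Bulk type.} $Z=e_0$ and $\xi=0$.
\item {\em Sheet type.} Let $r$ be the signed Minkowski distance from a sheet, defined by $r(y+s\,\nu(y))=s$, so that $\langle Dr,Dr\rangle=1$. We set $\xi=(1-r^2)Dr$ and let $Z$ be the unit timelike vector in the direction of $e_0-\langle e_0,Dr\rangle Dr$. Here $U$ is a neighborhood of a point of the sheet, so small that $r$ is smooth on $\overline U$ and $|r|<1$.
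\item {\em Null type.} $Z=(1,\omega)$ and $\xi=\pm(0,\omega^\perp)$ for a constant unit vector $\omega\in\R^2$. This type is admitted only if $\alpha\equiv0$.
\end{enumerate}
The {\em relative current} of a generalized solution is the vector-valued measure
\begin{equation}\label{eq current}
J=-SZ-(\partial_\xi\chi)\,Z+(\partial_Z\chi)\,\xi .
\end{equation}
In its time component, the terms containing $\partial_t\chi$ cancel. Hence $J^0=\mathrm dt\otimes J^0(t)$, where the distribution
\begin{equation}\label{eq slice}
J^0(t)=-\langle P(t),Z\rangle+\sum_{k=1}^2(\xi^0Z^k-Z^0\xi^k)\,\partial_k\chi(t)
\end{equation}
is determined by the state and depends continuously on $t$.

\begin{lemma}[Relative current]\label{lemma current}
For every calibration and every generalized solution, the following hold in $U$.
\begin{enumerate}
\item $J$ is future causal and $|\Div J|\le CJ^0$.
\item If $J$ vanishes on a Borel set $F$, then so does $\partial_Z\chi$. Moreover, $R\res F=0$ for the bulk and sheet types, and $R\res F=\rho\,Z\otimes Z$ with a scalar measure $\rho$ for the null type.
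\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=\langle Z,\nu\rangle$ and $y=\langle\xi,\nu\rangle$. By Lemma \ref{lemma structure},
\begin{equation}\label{eq splitting}
J=-RZ+jA,\qquad j=(1-y)\,Z+z\,(\xi-\nu).
\end{equation}
The first term is future causal. We show below that $j$ is future causal and vanishes only if $z=0$. Then $J\res F=0$ forces both terms to vanish on $F$, and the second claim follows from the two facts in Section \ref{section stress}. It remains to study $j$ and $\Div J$.

{\bf Bulk type.} Here $j=e_0-z\nu$ is future timelike, and $|\Div J|=\alpha M_{00}\le2\alpha J^0$.

{\bf Null type.} Since $Z$ and $\xi$ are constant and $\alpha=0$, we have $\Div J=0$. In the frame $e_0,(0,\omega),\xi$, the normal is $\nu=(\nu^0,\nu^0+z,y)$, and $\langle\nu,\nu\rangle=1$ becomes $2z\nu^0=1-y^2-z^2$. Therefore
\begin{equation}\label{eq null current}
j=\Big(\frac{(1-y)^2+z^2}2,\ \frac{(1-y)^2-z^2}2,\ z\,(1-y)\Big),
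\end{equation}
which is future null or zero. This is a version of the Bogomolny bound as formulated by Witten and Olive \cite{WO}.

{\bf Sheet type.} Write $\nu=\nu'-zZ$ with $\nu'$ orthogonal to $Z$. On $Z^\perp$, the Minkowski product induces a norm $\|\cdot\|$, and $\|\nu'\|^2=1+z^2$. Then
\[
j=q\,Z+z\,(\xi-\nu'),\qquad q=1-y+z^2=\frac12\|\nu'-\xi\|^2+\frac12z^2+\frac12\big(1-\|\xi\|^2\big).
\]
Since $q\ge|z|\,\|\xi-\nu'\|$, the vector $j$ is future causal. Since $1-\|\xi\|^2\ge r^2$, we also have
\begin{equation}\label{eq coercive}
|\nu-\xi|^2+z^2+r^2+|1-y|\le Cq\le Cj^0 .
\end{equation}
By (G2) and Lemma \ref{lemma structure},
\[
\Div(-SZ)=\big(\Div Z-\langle\partial_\nu Z,\nu\rangle-\alpha z\langle\nu,e_0\rangle\big)A+O(R_{00}).
\]
In the other two terms of \eqref{eq current}, the second derivatives of $\chi$ cancel:
\[
\Div\big((\partial_Z\chi)\xi-(\partial_\xi\chi)Z\big)=\big(z\Div\xi-y\Div Z+\langle\partial_\xi Z-\partial_Z\xi,\nu\rangle\big)A .
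\]
The field $\xi$ is a gradient and orthogonal to $Z$, so $\langle\partial_Z\xi,Y\rangle=-\langle\partial_YZ,\xi\rangle$ for all $Y$. For $Y=\xi$, both sides vanish because $\partial_Zr=0$. Using the identity with $Y=\nu$ and $Y=\xi$, we arrive at
\[
\Div J=\Big((1-y)\Div Z-\langle\partial_{\nu-\xi}Z,\nu-\xi\rangle+z\big(\Div\xi-\alpha\langle\nu,e_0\rangle\big)\Big)A+O(R_{00}).
\]
By \eqref{eq covariant}, the smooth function $\Div\xi-\alpha\langle\xi,e_0\rangle$ vanishes where $r=0$. The factor next to $z$ is thus $O(|r|+|\nu-\xi|)$. Now \eqref{eq coercive} and $R_{00}\le CR(Z,e_0)$ give $|\Div J|\le CJ^0$.
\end{proof}

\begin{remark}\label{remark vanishing}
We will need to recognize sets on which $J$ vanishes. By \eqref{eq splitting} and \eqref{eq null current}, this happens
\begin{enumerate}
\item for the bulk type, where $A=0$ and $R=0$;
\item for the sheet type, where $R=0$ and the interface lies in the sheet with the same normal;
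\item for the null type with a suitable sign of $\xi$, where $R=\rho\,Z\otimes Z$ and either $A=0$, or $\nu$ is constant and orthogonal to $Z$. (Note that $z=0$ implies $y=\pm1$.)
\end{enumerate}
\end{remark}

\subsection{Uniqueness along light cones}

We compare an arbitrary generalized solution with a reference solution, whose quantities carry a bar. A {\em backward cone} is an open set $V=\{|x-x_*|<t_*-t\}$. For $p=(t_0,x_0)$, we denote the closed forward light cone by
\[
K_p=\{|x-x_0|\le t-t_0\}.
\]
The point of the next lemma is that the calibration only has to fit the reference solution where we do not yet know the other one.

\begin{lemma}[Comparison]\label{lemma comparison}
Let $V_1,V_2$ be backward cones and $\Omega=V_1\cap V_2\cap\{t\ge t_0\}$. Assume that $\overline\Omega$ lies in $[0,T)\times\R^2$ and in the domain of a calibration. Let $F\subset\Omega$ be relatively closed. Suppose that
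\begin{enumerate}
\item the two solutions have the same state on $\Omega\cap\{t=t_0\}$,
\item they agree on $\Omega\setminus F$, and
\item $\bar J$ vanishes on $F$.
\end{enumerate}
Then they agree on $\Omega$.
\end{lemma}

\begin{proof}
We work in the interior of $\Omega$. The difference $H=J-\bar J$ vanishes off $F$, so $H=J\res F$ is future causal. The measure $\Div H$ is concentrated on $F$, since $F$ is relatively closed. Also $|\Div\bar J|(F)\le C\bar J^0(F)=0$. Hence
\[
|\Div H|=|\Div J|\res F\le CH^0 .
\]
Let $(t_k,x_k)$ be the apex of $V_k$. Choose a smooth non-decreasing function $\beta$ which vanishes exactly on $(-\infty,0]$, and set
\[
\varphi(t,x)=\prod_{k=1}^2\beta\Big(t_k-t-\sqrt{|x-x_k|^2+\delta^2}\Big),\qquad\delta>0.
\]
Within $\{t\ge t_0\}$, the support of $\varphi$ is a compact subset of $\Omega$, and $\varphi$ is non-increasing in all future causal directions. By \eqref{eq slice}, the function $f(t)=\int\varphi(t,\cdot)\d H^0(t)$ is continuous and $f(t_0)=0$. It is non-negative and satisfies $f'\le Cf$ in distributions. Hence $f\equiv0$, and $\delta\to0$ gives $J\res F=0$.

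Lemma \ref{lemma current} now shows that $\partial_Z\chi$ and $\partial_Z\bar\chi$ both vanish on $F$. They coincide elsewhere, so $\partial_Z(\chi-\bar\chi)=0$. As $Z$ is future causal, its integral curves stay in $\Omega$ when we follow them backwards to the time $t_0$. There the states are equal, and continuity in time yields $\chi=\bar\chi$ on $\Omega$.

It follows that $S-\bar S=R-\bar R$. For the bulk and sheet types, this is zero. For the null type, it equals $\rho\,Z\otimes Z$ with the signed measure $\rho=S_{00}-\bar S_{00}$, and (G2) says that $\partial_Z\rho=0$. The time slices of $\rho$ are weak-$*$ continuous and vanish at $t_0$, so $\rho=0$.
\end{proof}

\begin{definition}
A point $p=(t_0,x_0)\in[0,T)\times\R^2$ is
\begin{enumerate}
\item {\em regular} for the reference solution if there is a calibration on a neighborhood $U$ of $p$ such that $\bar J$ vanishes on $U\cap\{t>t_0\}$;
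\item {\em tame} if there is a calibration on a neighborhood $U$ of $p$ such that $\bar J$ vanishes on $U\cap K_p$, and all points of $(U\cap\{t\ge t_0\})\setminus K_p$ are regular.
\end{enumerate}
\end{definition}

Regular points are tame. Points outside the support of $\bar S$ are regular, and so are points near which $\bar R=0$ and the interface is a sheet.

\begin{theorem}[Uniqueness]\label{theorem uniqueness}
Assume that all points of $[0,T)\times\R^2$ are tame for the reference solution. Then every generalized solution with the same initial state agrees with it. If this state is $(1_E,\,e_0\,\H^1\res\partial E)$, then the singular limit at each time $t<T$ is $(\{\bar\chi(t)=1\},\bar P^0(t))$.
\end{theorem}

\begin{proof}
Let $\Omega=V\cap\{t\ge t_0\}$ for a backward cone $V$ with apex at a time $t_*<T$, and assume that the states coincide on the base of $\Omega$. We claim that the solutions agree on $\Omega$. For $t_0=0$, this proves the first assertion. The second then follows from Lemma \ref{lemma compactness} and the continuity of states.

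Let $t_1\in[t_0,t_*]$ be maximal such that the solutions agree on $\Omega\cap\{t<t_1\}$, and suppose that $t_1<t_*$. By continuity, the states coincide on $\Omega\cap\{t=t_1\}$. For $p\in\overline\Omega\cap\{t=t_1\}$, choose a backward cone $V_p\ni p$ such that the closure of
\[
\Omega_p=V\cap V_p\cap\{t\ge t_1\}
\]
lies in the neighborhood $U$ associated with $p$. It suffices to prove agreement on every $\Omega_p$. Indeed, by compactness finitely many of these sets cover $\Omega\cap\{t_1\le t<t_1+\delta\}$ for some $\delta>0$, which contradicts the choice of $t_1$.

{\bf Step 1. All points of $\overline\Omega$ are regular.} In this case we use the calibrations from the definition of regular points and apply Lemma \ref{lemma comparison} with $F=\Omega_p$. This proves the claim for all such $\Omega$.

{\bf Step 2. The general case.} Let $p'\in\Omega_p\setminus K_p$. For small $\delta>0$, also $p'+\delta e_0\in\Omega_p\setminus K_p$. The closed backward cone with this apex, truncated at the time $t_1$, lies in $\Omega_p$. It misses $K_p$, because $K_p$ contains the future of each of its points. It therefore consists of regular points, and by Step 1 the solutions agree near $p'$. Thus they agree on $\Omega_p\setminus K_p$, and Lemma \ref{lemma comparison} applies with $F=\Omega_p\cap K_p$.
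\end{proof}

\section{The Evolution of Corners}\label{section corners}

\subsection{Corners with friction}

We identify $\R^2$ with $\mathbb C$. Consider a vertex at the origin with edges in the directions $e^{i\theta}$ and $-e^{-i\theta}$, where $0<\theta<\pi/2$. The boundary turns by $2\theta$ at this vertex.

\begin{lemma}[The arc issuing from a vertex]\label{lemma wedge}
There is a smooth timelike immersion $X(\sigma,\tau)$ of a neighborhood of $Q=[0,\infty)^2$ which solves \eqref{eq covariant}, has future null derivatives $X_\sigma,X_\tau$, and satisfies
\[
X(\sigma,0)=\sigma\,(1,e^{i\theta}),\qquad X(0,\tau)=\tau\,(1,-e^{-i\theta}).
\]
It embeds $Q$ properly into $K_0$. For every $t>0$, the time slice of $X(Q)$ is a smooth arc from $-te^{-i\theta}$ to $te^{i\theta}$ with normal speed $|v|\le\sin\theta$. At both ends, the arc deviates from the direction of the edge by the angle $\vartheta(t)$ given by
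\begin{equation}\label{eq angle}
\tan\vartheta(t)=\exp\Big(-\frac12\int_0^t\alpha(s)\d s\Big)\tan\theta .
\end{equation}
\end{lemma}

The proof is given in Appendix \ref{appendix wedge}. For $\alpha=0$, the arc is a straight segment which moves at speed $\sin\theta$.

\begin{theorem}[Corners split and do not radiate]\label{theorem friction}
Let $\partial E$ be a locally finite disjoint union of simple polygonal curves. Let $T\in(0,\infty]$ be such that the open disks of radius $T$ around the vertices are disjoint, and each of them meets $\partial E$ only in the two adjacent edges. For $t<T$, define $E(t)$ by replacing $\partial E$, in the disk of radius $t$ around each vertex, by the arc of Lemma \ref{lemma wedge}. Then the singular limit at time $t$ is
\[
\Big(E(t),\ \frac1{\sqrt{1-v^2}}\,\H^1\res\partial E(t)\Big).
\]
\end{theorem}

For a wedge we may take $T=\infty$. For a right angle, $\vartheta(0)=\pi/4$, as observed in \cite{ADG}. By \eqref{eq angle}, constant friction flattens the corners exponentially fast, but does not remove them in finite time.

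\begin{proof}
{\bf Step 1. The reference solution.} Set $\bar\chi(t)=1_{E(t)}$, $\bar M=\bar\nu\otimes\bar\nu\,\bar A$ and $\bar w=\bar A/2$. Then $\bar S=(\bar\nu\otimes\bar\nu-\eta)\bar A$ and $\bar R=0$, and (G1) is Young's inequality. The measures $\bar P(t)=\Lambda\,(1,vn)\,\H^1\res\partial E(t)$ are continuous in $t$ and have the correct initial value, since the arcs have length $O(t)$ and $|v|\le\sin\theta$.

To verify (G2), let $\varphi$ be a test function. By \eqref{eq null coordinates}, each smooth piece of the interface contributes
\[
\int\langle X_\tau,Y\rangle\,\partial_\sigma(\varphi\circ X)+\langle X_\sigma,Y\rangle\,\partial_\tau(\varphi\circ X)\d\sigma\d\tau
\]
to $\int\langle\bar SY,D\varphi\rangle$. We integrate by parts. By \eqref{eq null coordinates} and \eqref{eq covariant}, the interior terms add up to $-\int\alpha\varphi\d\bar M(e_0,Y)$. Boundary terms occur only along the paths of the corners. The remaining part of an edge with direction $\omega=e^{i\theta}$ is parametrized by $\sigma(1,\omega)+\tau(1,-\omega)$ with $\tau<0$, while the new piece has $\tau>0$. Both parametrizations equal $\sigma(1,\omega)$ for $\tau=0$. The two boundary terms are therefore $\pm\int\langle(1,\omega),Y\rangle\,\varphi\d\sigma$, and they cancel. The second edge is treated in the same way.

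{\bf Step 2. All points are tame.} Points which do not lie on the path of a corner are regular. Let $p$ lie on a path issuing from the vertex $0$, possibly with $p=0$. Then $K_p\subset K_0$, so near $p$ the part of the interface in $K_p$ is contained in $X(Q)$. Since $X$ extends beyond $Q$ as a solution, this part lies in a sheet through $p$. With the calibration of that sheet, $\bar J$ vanishes on $K_p$ near $p$. The paths of the corners are straight null lines, so their continuation beyond $p$ lies in $K_p$. Hence $p$ is tame, and Theorem \ref{theorem uniqueness} applies.
\end{proof}

\subsection{Polygons without friction}\label{section frictionless}

From now on, $\alpha\equiv0$. Let $\gamma$ be an arc length parametrization of $\partial E$, which is either a simple closed curve or a graph over $\R$, with $E$ on its left. Set
\begin{equation}\label{eq dalembert}
\Gamma(t,s)=\frac{\gamma(s+t)+\gamma(s-t)}2,\qquad\mu(t)=\Gamma(t,\cdot)_\#\,\mathrm ds .
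\end{equation}
We call the non-empty preimages of points under $\Gamma(t,\cdot)$ {\em fibers} and consider two conditions for $0\le t<T$.
\begin{enumerate}
\item[(H1)] $\Gamma(t,\cdot)$ is not constant, and its fibers are connected.
\item[(H2)] For every fiber $[s_-,s_+]$ there is $\delta>0$ such that $\gamma$ is affine on $[s_-+t,\,s_++t+\delta]$ or on $[s_--t-\delta,\,s_+-t]$.
\end{enumerate}
Under (H1), the curve $\Gamma(t,\cdot)$ is simple except that it may pause. We denote the region on its left by $E(t)$. Each pause is a point mass of $\mu(t)$. For a polygon, (H2) is automatic if $s_-=s_+$. For longer fibers, it rules out that the point mass shrinks or breaks apart.

\begin{lemma}\label{lemma dalembert}
Let $\gamma$ be polygonal or smooth, and assume (H1). There is a generalized solution on $[0,T)$ with $\bar\chi(t)=1_{E(t)}$, $\bar P^0(t)=\mu(t)$ and initial state $(1_E,\,e_0\,\H^1\res\partial E)$. With
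\[
X(t,s)=(t,\Gamma(t,s)),\qquad\ell_\pm=X_t\pm X_s=\big(1,\pm\gamma'(s\pm t)\big),
\]
its interface is parametrized by $X$ on $\{\ell_+\neq\ell_-\}$, and
\[
\bar R=X_\#\big[1_{\{\ell_+=\ell_-\}}\,\ell_+\otimes\ell_+\d t\d s\big].
\]
\end{lemma}

\begin{proof}
The function $\bar\chi$ is continuous in $L^1_{loc}$. For closed curves, note that the signed area enclosed by $\Gamma(t,\cdot)$ is continuous and non-zero, so the orientation does not change. The tensor
\[
\bar S=X_\#\big[(X_t\otimes X_t-X_s\otimes X_s)\d t\d s\big]=X_\#\Big[\frac{\ell_+\otimes\ell_-+\ell_-\otimes\ell_+}2\d t\d s\Big]
\]
is divergence free, because the Lipschitz map $X$ is a weak solution of $X_{tt}=X_{ss}$. It satisfies (G3) with $\bar P(t)=\Gamma(t,\cdot)_\#[X_t\d s]$, and $X_t(0,\cdot)=e_0$.

Where $\ell_+\neq\ell_-$, the map $X$ is a timelike immersion, and it is injective by (H1). By \eqref{eq null coordinates}, this set contributes $(\bar\nu\otimes\bar\nu-\eta)\bar A$ to $\bar S$. The set $\{\ell_+=\ell_-\}$ contributes $\bar R$, and its image is $\H^2$-null by the area formula. Since $\bar R$ is positive semi-definite and trace free, the choices $\bar M=\bar\nu\otimes\bar\nu\,\bar A+\bar R$ and $\bar w=\bar A/2$ reproduce $\bar S$ and satisfy (G1).
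\end{proof}

\begin{theorem}[Corners pass through each other]\label{theorem polygons}
Let $\alpha\equiv0$, and let $\partial E$ be a simple closed polygon or the graph of a piecewise affine function with locally finitely many vertices. If (H1) and (H2) hold on $[0,T)$, then the singular limit at each time $t<T$ is $(E(t),\mu(t))$. In particular, this is true as long as $\Gamma(t,\cdot)$ is injective, and for all $t\ge0$ in the case of a graph.
\end{theorem}

\begin{proof}
For a graph, the first component of $\Gamma(t,\cdot)$ is strictly monotone, which gives the last statement. By Lemma \ref{lemma dalembert} and Theorem \ref{theorem uniqueness}, we only have to show that each point $p=(t_0,x_0)$ in the image of $X$ is tame.

Let $[s_-,s_+]$ be the fiber over $x_0$ at time $t_0$. The preimage of a small neighborhood of $p$ lies in a small neighborhood of $\{t_0\}\times[s_-,s_+]$. We divide its part with $t\ge t_0$ into the middle region
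\[
s_--(t-t_0)\le s\le s_++(t-t_0)
\]
and the two outer regions.

{\bf The outer regions.} If $s>s_++(t-t_0)$, then $s+t>s_++t_0$ and $s-t>s_+-t_0$. Close to the fiber, $\ell_+$ and $\ell_-$ are therefore constant in this region. They are distinct, since the fiber ends at $s_+$. We have $X-p=c_+\ell_+-c_-\ell_-$ with $c_\pm=\frac12\big(s-s_+\pm(t-t_0)\big)>0$, so
\[
\langle X-p,X-p\rangle=-2c_+c_-\langle\ell_+,\ell_-\rangle>0 .
\]
The image of this region is thus a piece of a timelike plane outside $K_p$. By (H1), no other parameters are mapped to it, so its points are regular. The same holds for $s<s_--(t-t_0)$.

{\bf The middle region.} Every point of this region can be reached from the fiber along a segment with $|\mathrm ds|\le\mathrm dt$. The image of such a segment is future causal, so the region is mapped into $K_p$. In it,
\[
s+t\in[s_-+t_0,\ s_++t_0+2(t-t_0)],\qquad s-t\in[s_--t_0-2(t-t_0),\ s_+-t_0].
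\]
By (H2), one of $\ell_\pm$ is equal to a constant $\ell$ here. The other one equals $\ell$ on the fiber and takes at most one further value. Hence, in $K_p$ near $p$, we have $\bar R=\rho\,\ell\otimes\ell$, and $\bar A$ is either zero or carried by one sector of a timelike plane parallel to $\ell$. By Remark \ref{remark vanishing}, $\bar J$ vanishes there for a calibration of null type with $Z=\ell$. Thus $p$ is tame.
\end{proof}

\subsection{Concentration of energy}

Point masses do occur, even if the initial curve is smooth and convex. That such curves remain convex and collapse to a point under \eqref{eq dalembert} goes back to \cite{BHNO}. We include the short argument in the form we need.

\begin{theorem}[Straight sides become point masses]\label{theorem atoms}
Let $\alpha\equiv0$, and let $E=-E$ be a bounded open convex set of perimeter $L$ whose boundary is polygonal or $C^\infty$-smooth. Denote the lengths and unit tangents of the maximal straight segments of $\partial E$ by $l_k$ and $\omega_k$. For $0\le t<L/4$, the curve \eqref{eq dalembert} bounds a convex set $E(t)$, and the singular limit is $(E(t),\mu(t))$ with
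\begin{equation}\label{eq atoms}
\mu(t)=\frac1{\sqrt{1-v^2}}\,\H^1\res\partial E(t)+\sum_k\Big(l_k-\frac L2+2t\Big)_+\,\delta_{(t-L/4)\,\omega_k}.
\end{equation}
At time $L/4$, the singular limit is $(\emptyset,L\delta_0)$.
\end{theorem}

\begin{proof}
{\bf Step 1. Geometry.} We have $\gamma(s+L/2)=-\gamma(s)$. With $d=L/2-2t\in(0,L/2]$, this gives
\begin{equation}\label{eq chord}
\Gamma(t,s)=\frac{\gamma(s+t)-\gamma(s+t+d)}2=-\frac12\int_{s+t}^{s+t+d}\gamma' .
\end{equation}
Write $\gamma'=e^{i\beta}$, where $\beta$ is non-decreasing and $\beta(s+L/2)=\beta(s)+\pi$. Then
\[
\partial_s\Gamma=\cos\Big(\frac{\beta(s+t)-\beta(s-t)}2\Big)\exp\Big(i\,\frac{\beta(s+t)+\beta(s-t)}2\Big).
\]
The cosine is non-negative, and the direction turns monotonically through the total angle $2\pi$. Thus $\Gamma(t,\cdot)$ runs once around a convex set, possibly with pauses. This set does not degenerate to a point or segment, because the curve is centrally symmetric and avoids the origin by \eqref{eq chord}. Hence (H1) holds.

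By \eqref{eq chord}, $\partial_s\Gamma=0$ means $\gamma'(s+t)=\gamma'(s+t+d)$. Since $\beta$ increases by at most $\pi$ in between, this is the case exactly if $\gamma([s+t,s+t+d])$ lies in one of the straight segments. Each of the finitely many segments with $l_k\ge d$ thus gives a fiber of length $l_k-d$ over the point $-\frac d2\omega_k$, and these points are distinct. Elsewhere $|\partial_s\Gamma|=\sqrt{1-v^2}>0$. This shows that \eqref{eq dalembert} and \eqref{eq atoms} define the same measure.

{\bf Step 2. Polygons.} For a fiber of positive length, $\gamma$ is affine on $[s_-+t,s_++t+d]$. So (H2) holds, and Theorem \ref{theorem polygons} applies with $T=L/4$.

{\bf Step 3. Smooth boundaries.} We use the reference solution of Lemma \ref{lemma dalembert}. By Step 1, its interface is a sheet away from the null segments
\[
N_k=\big\{(t,(t-L/4)\,\omega_k)\ :\ L/4-l_k/2\le t<L/4\big\},
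\]
and these are disjoint and locally finite in $\{t<L/4\}$. All points off the segments are regular. Let $p\in N_k$. Then $K_p$ contains the continuation of $N_k$ and lies in the half-space $\{x\cdot\omega_k\le t-L/4\}$. On the other hand, \eqref{eq chord} gives
\[
\Gamma(t,s)\cdot\omega_k\ge-\frac d2=t-\frac L4,
\]
with equality only if $\gamma'\equiv\omega_k$ on $[s+t,s+t+d]$. In that case $\ell_+=\ell_-=(1,\omega_k)=:\ell$. On $K_p$ we therefore have $\bar A=0$ and $\bar R=\rho\,\ell\otimes\ell$. A calibration of null type shows that $p$ is tame, and Theorem \ref{theorem uniqueness} applies with $T=L/4$.

{\bf Step 4. Extinction.} As $t\uparrow L/4$, we have $\Gamma(t,\cdot)\to0$ uniformly. Every limit in Lemma \ref{lemma compactness} has continuous states on $[0,\infty)$, so $\chi(L/4)=0$ and $P^0(L/4)=L\delta_0$.
\end{proof}

For example, a square of side length $l$ is an octagon for $0<t<l/2$. At $t=l/2$, its eight corners collide in pairs. From then on it is a square again, rotated by forty-five degrees, and each vertex carries the energy $2t-l$. For $3l/4<t<l$, most of the energy sits in four points.

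\begin{remark}[The composition of a point mass]
Let $(\chi,M,w)$ be any limit in the setting of Theorem \ref{theorem atoms}, and let $\ell=(1,\omega_k)$ and $\xi=(0,\omega_k^\perp)$. On the path of the $k$-th point mass, \eqref{eq stress} gives
\[
0=S(\ell,e_0)=\tfrac12M(\ell,\ell)+\tfrac12M(\xi,\xi)+w .
\]
Hence $w=0$ there and $M$ is a multiple of $\ell\otimes\ell$. The point mass is half kinetic energy and half Dirichlet energy. Off these paths, $M=\nu\otimes\nu\,A$ by Lemma \ref{lemma structure}.

As a measure on space-time, the Ginzburg-Landau density $\frac\eps2|\nabla u_\eps|^2+W(u_\eps)/\eps$ therefore converges to the velocity-adjusted density $\frac12(\Lambda+\Lambda^{-1})\d\H^1\d t$ of \cite{ADG} {\em plus one half of the point masses}. Moreover, the Lagrangian measure $\frac12\tr M+w$ vanishes on the paths. The energy is thus not absolutely continuous with respect to it, so assumption (A1) of \cite{BNO10} does not hold for these data.
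\end{remark}

\section{Conclusion}\label{section conclusion}

The corners seen in simulations of the accelerated Allen-Cahn equation are a true feature of its singular limit. They move at the speed of light and lose no energy to radiation, whatever the potential and their shape on the scale $\eps$ (Theorem \ref{theorem friction}). Without friction, colliding corners can pass through each other (Theorem \ref{theorem polygons}) or merge into a point which absorbs the adjacent edges (Theorem \ref{theorem atoms}). In the second case, the limit is still unique, but its energy is no longer described by the interface and its velocity alone.

Our method needs corners to travel along straight lines between collisions. A corner on a curved path can be overtaken by a signal which follows a chord, and its path then contains singular points on both sides of nearby light cones. This happens if the initial edges are curved, and with friction after the first collision. We do not know whether \eqref{eq law} describes the limit in those situations. We also make no claim once the curve \eqref{eq dalembert} crosses itself, or once it asks a point mass to turn back into an interface.

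\appendix

\section{Interface and Remainder}\label{appendix structure}

The blow-up in the first step follows \cite{AS} and \cite{BNO10}. For sets of finite perimeter and the differentiation of measures, see \cite{AFP}.

\begin{proof}[Proof of Lemma \ref{lemma structure}]
By (G1), the set $\{\chi=1\}$ has locally finite perimeter in space-time. Let $\Sigma$ be its reduced boundary, and write $D\chi=\hat\nu\,\H^2\res\Sigma$ with $|\hat\nu|=1$. We split $M$ and $w$ into absolutely continuous and singular parts with respect to $\H^2\res\Sigma$. The tensor formed from the singular parts by \eqref{eq stress} satisfies the dominant energy condition, and its $00$-component controls the singular part of $M$. It remains to study the densities $M^a,w^a,S^a$ of the absolutely continuous parts.

{\bf Step 1. The stress is tangential.} For $\H^2$-almost every $p\in\Sigma$, the blow-ups $\varrho^{-2}S(p+\varrho\,\cdot)$ converge as $\varrho\to0$ to $S^a(p)\,\H^2\res\Pi$, where $\Pi=\{Y:\langle\hat\nu(p),Y\rangle=0\}$. This follows from De Giorgi's structure theorem and the Besicovitch differentiation theorem. The blow-ups of $M$ converge as well, and the right-hand side of (G2) gains a factor $\varrho$ under rescaling. Hence $(S^aY)\,\H^2\res\Pi$ is divergence free for every $Y$. This means that $S^aY\in\Pi$ for every $Y$, or equivalently $S^a\hat\nu=0$.

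{\bf Step 2. The interface is timelike.} Applying (G1) to a countable dense set of vectors, we find that almost everywhere
\[
|\langle\hat\nu,Y\rangle|\le\tfrac12M^a(Y,Y)+w^a\qquad\text{for all }Y.
\]
Small vectors $Y$ show that $w^a>0$. If $\pm\hat\nu$ were future causal, then the dominant energy condition for $M^a-\frac12(\tr M^a)\eta$ would give $S^a(\pm\hat\nu,e_0)\ge w^a|\hat\nu^0|>0$, contradicting Step 1. So $\hat\nu$ is spacelike. We set
\[
\nu=\langle\hat\nu,\hat\nu\rangle^{-1/2}\hat\nu,\qquad A=\langle\hat\nu,\hat\nu\rangle^{1/2}\,\H^2\res\Sigma,
\]
and from now on take all densities with respect to $A$.

{\bf Step 3. The remainder.} Let $\lambda=\frac12\tr M^a+w^a$. Step 1 says that $M^a\nu=\lambda\nu$. Hence $M^a=\lambda\,\nu\otimes\nu+N$, where $N$ is positive semi-definite and $N\nu=0$. By (G1) with $Y=\nu$, and by the definition of $\lambda$,
\[
m:=\frac\lambda2+w^a\ge1,\qquad\lambda=m+\frac12\tr N .
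\]
Let $\ell_\pm$ be the two null vectors in $\Pi$ with time component $1$, and let $B=\ell_+\otimes\ell_-+\ell_-\otimes\ell_+$. The form $G=\nu\otimes\nu-\eta$ is a positive multiple of $B$, so it satisfies the dominant energy condition. We can write
\[
N=n_+\,\ell_+\otimes\ell_++n_-\,\ell_-\otimes\ell_-+n_0B,\qquad n_\pm\ge0,\quad2|n_0|\le n_++n_- .
\]
Taking traces and using $\tr G=-2$ gives $n_0B=-\frac12(\tr N)\,G$. Since $S^a=N+\lambda G$, we obtain
\[
R^a=S^a-G=(m-1)\,G+n_+\,\ell_+\otimes\ell_++n_-\,\ell_-\otimes\ell_- .
\]
This form satisfies the dominant energy condition, and $R^a_{00}=(m-1)G_{00}+n_++n_-$. In particular $|N|\le CR^a_{00}$ and
\[
|\lambda-1|\,G_{00}\le(m-1)G_{00}+2|n_0|\le R^a_{00}.
\]
Finally, $G_{00}=1+(\nu^0)^2$ is comparable to $|\nu\otimes\nu|$. Hence $\nu\otimes\nu\,A$ is locally finite, and $|M^a-\nu\otimes\nu|\le CR^a_{00}$.
\end{proof}

\section{The Arc Issuing from a Vertex}\label{appendix wedge}

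\begin{proof}[Proof of Lemma \ref{lemma wedge}]
{\bf Step 1. Construction.} We look for $X$ with
\begin{equation}\label{eq ansatz}
X_\sigma=f\,(1,e^{ia}),\qquad X_\tau=g\,(1,-e^{ib}).
\end{equation}
To this end we solve the characteristic problem
\begin{equation}\label{eq goursat}
f_\tau=g_\sigma=-\frac\alpha2fg\,\big(1-\cos(a-b)\big),\quad a_\tau=\frac\alpha2g\sin(b-a),\quad b_\sigma=\frac\alpha2f\sin(a-b),\quad t_\sigma=f
\end{equation}
with $\alpha=\alpha(t)$. The data are $(f,a)=(1,\theta)$ on $\{\tau=0\}$ and $(g,b,t)=(1,-\theta,\tau)$ on $\{\sigma=0\}$.

At first, we multiply $\alpha$ by a smooth compactly supported function $\zeta(f,g)\ge0$ which equals $1$ near $[0,1]^2$. The right-hand sides are then smooth and globally Lipschitz, and Picard iteration produces a smooth solution on all of $\R^2$. From \eqref{eq goursat} we compute
\[
\partial_\tau(fe^{ia})=\frac\alpha2fg\,(e^{ib}-e^{ia})=\partial_\sigma(-ge^{ib}).
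\]
Together with $f_\tau=g_\sigma$, this shows that \eqref{eq ansatz} has a solution with $X(0,0)=0$. It has the stated values on the axes, and $X^0=t$.

{\bf Step 2. Bounds.} The equations for $f$ and $g$ can be read as homogeneous linear ordinary differential equations, so $f,g>0$. Their right-hand sides are then non-positive, and $f,g\le1$ on $Q$. Thus the cut-off is inactive near $Q$.

Let $m(s)\ge\theta$ be the maximum of $|a|$ and $|b|$ over the triangle $Q\cap\{\sigma+\tau\le s\}$. If $m(s)<\pi/2$, then $a_\tau=c_1(b-a)$ and $b_\sigma=c_2(a-b)$ on this triangle, with bounded coefficients $c_1,c_2\ge0$. By variation of constants, each value of $a$ is a weighted mean of $\theta$ and of values of $b$, where the weight of $\theta$ is at least some $\kappa>0$. The same holds for $b$ with $-\theta$ in place of $\theta$. Hence $m(s)\le\kappa\theta+(1-\kappa)m(s)$, that is, $m(s)=\theta$. Since $m$ is continuous and $m(0)=\theta$, we conclude that $|a|,|b|\le\theta$ on $Q$.

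{\bf Step 3. The equation.} Near $Q$ we now have $\langle X_\sigma,X_\tau\rangle=-fg\,(1+\cos(a-b))<0$, so $X$ is a timelike immersion. The computation in Step 1 can be written as
\[
2X_{\sigma\tau}=-\alpha\,\big(gX_\sigma+fX_\tau+\langle X_\sigma,X_\tau\rangle\,e_0\big).
\]
Taking the product with $\nu$ and using \eqref{eq null coordinates}, we obtain \eqref{eq covariant}.

{\bf Step 4. The time slices.} Since $X_\sigma$ and $X_\tau$ are future causal, $X(Q)\subset K_0$. Since $t_\sigma,t_\tau>0$, we have $t\ge\max\{\sigma,\tau\}$ on $Q$, so $X$ is proper. The level set of a time $t>0$ in $Q$ is a smooth arc from $(0,t)$ to $(t,0)$ with tangent $(g,-f)$. Its image has the tangent
\[
fg\,(e^{ia}+e^{ib})=2fg\cos\Big(\frac{a-b}2\Big)\,e^{i(a+b)/2},
\]
whose real part is positive. Each time slice is therefore a smooth graph, and $X$ is injective on $Q$. The normal velocity vector is $\frac12(e^{ia}-e^{ib})$, which has length $|\sin\frac{a-b}2|\le\sin\theta$.

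On $\{\tau=0\}$ we have $t=\sigma$, $f=1$ and $a=\theta$. The angle between the edge and the arc is $\vartheta=\theta-\frac{a+b}2=\frac{a-b}2$. By \eqref{eq goursat},
\[
\vartheta'=-\frac\alpha4\sin2\vartheta,\qquad\vartheta(0)=\theta .
\]
Thus $(\log\tan\vartheta)'=-\alpha/2$, which is \eqref{eq angle}. The same computation applies on $\{\sigma=0\}$.
\end{proof}

\end{document}
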